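# Semi-Static Hedging of Model Risk with Several Assets and Several Dates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the first-order sensitivity of a criterion to adapted Wasserstein deviations of a martingale model, when the deviations must be martingales with the same marginals. Sauldubois [14] obtained this sensitivity for one asset and two dates, under boundedness, compact support and irreducibility conditions. We show that in that setting the existence of a transition density is enough. We then extend the formula to any number of dates under a maximal correlation condition, and to any number of assets under a further regularity condition. This covers the multi-asset Bachelier and Black–Scholes models. Counterexamples show that transition densities alone do not suffice for two assets or for three dates, and that they cannot be replaced by marginal densities.

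## 1 Introduction

**Sensitivity of robust values.** Distributionally robust optimization (DRO) measures the model risk of a criterion $g$ by its largest value on a ball of radius $r$ around a reference law $\mu$. Blanchet & Murthy [7] studied transport balls by duality. The derivative at $r=0$ was computed by Bartl, Drapeau, Obłój & Wiesel [4] for the Wasserstein distance, and by Bartl & Wiesel [5] for its adapted version. Jiang & Obłój [10] and Sauldubois & Touzi [16] added the martingale constraint. Sauldubois [15] gave higher-order expansions without marginal constraints.

**Calibrated martingale deviations.** Let $\mathfrak H$ be the set of zero-cost portfolios made of vanilla options of all maturities and of dynamic positions in the underlying. Let $\Pi^{\rm M}$ be the set of martingale laws with the same marginals as $\mu$. The upper and lower values are

$$
\overline G(r):=\inf_{\mathfrak h\in\mathfrak H}\ \sup_{\mathbb W_p^{\rm ad}(\mu,\nu)\le r}\{g(\nu)+\nu(\mathfrak h)\},
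\qquad
\underline G(r):=\sup_{\nu\in\Pi^{\rm M},\ \mathbb W_p^{\rm ad}(\mu,\nu)\le r}g(\nu).
$$

The closest earlier result is Proposition 3.5 of Sauldubois [14]:

$$
\overline G'(0)=\underline G'(0)=\inf_{\mathfrak h\in\mathfrak H}\|\partial^{\rm ad}g+\partial^{\rm ad}\mathfrak h\|_{p'}. \tag{1.1}
$$

It concerns one asset and two dates, and has three hypotheses:

- the transition density is bounded, and is bounded away from zero $\mu$-almost surely;
- the second marginal is carried by a compact interval, on which it has a continuous positive density;
- only constants are functions of both $X_1$ and $X_2$.

These exclude the Bachelier and Black–Scholes models. The proof linearizes a quantile transform, and [14, Remark 3.6] points out that this is an obstacle in higher dimension. For related descriptions of the tangent space to couplings, without the martingale constraint, see Conforti, Lacker & Pal [8] and Sauldubois & Zhang [17].

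**Our contribution: exchanging mass at fixed marginals.** For $d$ assets, $N$ dates and every $p>1$, we prove (1.1) in three cases.

- For $d=1$ and $N=2$, we only assume that a transition density exists. All the other hypotheses above are removed.
- For $d=1$ and any $N$, we also assume that the maximal correlation between each price and its past is less than one.
- For any $d$ and $N$, we further assume local lower bounds on the densities and an approximation property for gradients.

We also obtain the optimal hedge and the corresponding result for optimal stopping.

The main task is to realize each solution $T$ of the linearized constraints by a calibrated martingale $X+rT+o(r)$. We first move mass along closed polygons and stationary flows, which preserves the marginals exactly. We then restore the martingale property by exchanging a small amount of mass between pairs of histories. Finally, we encode the old path in the new one, which makes the coupling bicausal. Neither quantiles nor an Implicit Function Theorem is used.

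## 2 Notations and Definitions

Fix $p>1$, $p':=p/(p-1)$, $d\ge1$ and $N\ge2$. Set $S:=\mathbb R^d$ and $\mathbb X:=S^N$. We write $X$ for the canonical process, $X_{1:t}:=(X_1,\dots,X_t)$ and $\mathcal F_t:=\sigma(X_{1:t})$. The reference model is a martingale law $\mu\in\mathcal P_p(\mathbb X)$, with marginals $\mu_t$ on $S$. The symbol $\sim$ denotes equality in law.

For an $\mathbb X$-valued random variable, set $\|\Theta\|_p^p:=\sum_t\mathbb E|\Theta_t|^p$. Let $\mathbb L^p_{\rm ad}$ be the space of adapted processes in $\mathbb L^p(\mu)$. Its dual is $\mathbb L^{p'}_{\rm ad}$, for the pairing $\langle V,T\rangle:=\sum_t\mathbb E^\mu[V_t\cdot T_t]$.

A coupling $\pi=\mathcal L(X,X')$ of $\mu$ and $\nu$ is *bicausal* if, given $(X_{1:t-1},X'_{1:t-1})$, each of $X_t$ and $X'_t$ follows its own transition kernel; see [3]. In that case

$$
\mathbb E^\pi[\phi(X)\mid X_{1:t},X'_{1:t}]=\mathbb E^\mu[\phi\mid\mathcal F_t]\quad\text{for integrable }\phi, \tag{2.1}
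$$

and symmetrically for $X'$. A coupling satisfying (2.1) is called *causal*. We always write $\Delta:=X'-X$. The distance $\mathbb W_p^{\rm ad}(\mu,\nu)$ is the infimum of $\|\Delta\|_p$ over bicausal couplings.

**Definition 2.1.** A map $g:\mathcal P_p(\mathbb X)\to\mathbb R$ has *adapted gradient* $\partial^{\rm ad}g\in\mathbb L^{p'}_{\rm ad}$ at $\mu$ if

$$
g(\nu)-g(\mu)=\mathbb E^\pi[\partial^{\rm ad}g(X)\cdot\Delta]+o(\|\Delta\|_p)
$$

along every sequence of laws $\nu$ and bicausal couplings $\pi$ of $\mu$ and $\nu$ with $\|\Delta\|_p\to0$.

The set $\mathfrak H$ consists of the functions

$$
\mathfrak h(x)=\sum_{t=1}^N\big(f_t(x_t)-\mu_t(f_t)\big)+\sum_{t=1}^{N-1}h_t(x_{1:t})\cdot(x_{t+1}-x_t),\qquad f_t,h_t\in C_b^1 .
$$

For $S$-valued Borel maps $F_t$ and $h_t$, with $h_0=h_N=0$, we set

$$
V(F,h)_t:=F_t(X_t)+h_{t-1}(X_{1:t-1})-h_t(X_{1:t}),\qquad \partial^{\rm ad}\mathfrak h:=V(\nabla f,h).
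$$

Let $\mathcal V$ be the closure of $\{\partial^{\rm ad}\mathfrak h:\mathfrak h\in\mathfrak H\}$ in $\mathbb L^{p'}_{\rm ad}$. Its annihilator is

$$
\mathcal K:=\big\{T\in\mathbb L^p_{\rm ad}:\ T\text{ is a martingale and }\mathbb E^\mu[\nabla f(X_t)\cdot T_t]=0\text{ for all }t\text{ and }f\in C^1_b\big\}.
$$

Finally, $\mathcal G_t$ is the closure of $\{\nabla f:f\in C^1_b\}$ in $\mathbb L^{p'}(\mu_t)$. It contains the constants. If $d=1$, then $\mathcal G_t=\mathbb L^{p'}(\mu_t)$, so $\mathcal K$ consists of the martingales with $\mathbb E^\mu[T_t\mid X_t]=0$ for all $t$. In particular $T_1=0$.

## 3 Main Results

**Assumption 3.1.** The criterion $g$ has an adapted gradient at $\mu$.

By Lemma 5.1, this is implied by the assumption made on $g$ in [14].

### 3.1 Semi-Static Hedging

Consider the following conditions on $\mu$.

**(i)** For $t\ge2$, the law of $X_t$ given $X_{1:t-1}$ has a Lebesgue density $k_t(X_{1:t-1},\cdot)$.

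**(ii)** There is $\varrho<1$ such that, for $t\ge2$ and $\phi\in\mathbb L^2(\mu_t)$,

$$
\operatorname{Var}\big(\mathbb E^\mu[\phi(X_t)\mid\mathcal F_{t-1}]\big)\le\varrho^2\operatorname{Var}\big(\phi(X_t)\big).
$$

**(iii)** The law $\mu_1$ has a density $k_1$, and $k_1,\dots,k_N$ are locally bounded away from zero on an open set $O\subset\mathbb X$ with $\mu(O)=1$. Moreover, with $\Omega_t:=X_t(O)$,

$$
f\in W^{1,1}_{\rm loc}(\Omega_t)\ \text{ and }\ \nabla f\in\mathbb L^{p'}(\mu_t)\quad\Longrightarrow\quad\nabla f\in\mathcal G_t. \tag{3.1}
$$

A sufficient condition for (3.1) is given in the Appendix.

**Assumption A.** One of the following holds:

- **(a)** $d=1$, $N=2$, and (i);
- **(b)** $d=1$, $N$ is arbitrary, and (i)–(ii);
- **(c)** $d$ and $N$ are arbitrary, and (i)–(iii).

We first determine how well a displacement can be followed within $\Pi^{\rm M}$. For $\Theta\in\mathbb L^p_{\rm ad}$, let $D_r(\Theta)$ be the infimum of $\|\Delta/r-\Theta(X)\|_p$ over all bicausal couplings of $\mu$ with an element of $\Pi^{\rm M}$.

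**Proposition 3.2.** *Under Assumption A, for every $\Theta\in\mathbb L^p_{\rm ad}$,*

$$
\lim_{r\downarrow0}D_r(\Theta)=\inf_{T\in\mathcal K}\|\Theta-T\|_p. \tag{3.2}
$$

**Theorem 3.3.** *Under Assumptions 3.1 and A, the maps $\overline G$ and $\underline G$ are differentiable at $0$, and*

$$
\overline G'(0)=\underline G'(0)=\inf_{\mathfrak h\in\mathfrak H}\|\partial^{\rm ad}g+\partial^{\rm ad}\mathfrak h\|_{p'}=\max_{T\in\mathcal K,\ \|T\|_p\le1}\langle\partial^{\rm ad}g,T\rangle. \tag{3.3}
$$

*This value equals $\|\partial^{\rm ad}g+\hat V\|_{p'}$ for a unique $\hat V\in\mathcal V$, characterized by*

$$
\big(\mathbf N((\partial^{\rm ad}g+\hat V)_t)\big)_{t\le N}\in\mathcal K,\qquad\text{where }\mathbf N(z):=|z|^{p'-2}z. \tag{3.4}
$$

*Moreover, $\hat V=V(\hat F,\hat h)$ for some Borel maps $\hat F,\hat h$. In cases* (b) *and* (c) *there is exactly one such pair with $\hat F_t\in\mathcal G_t$ and $\hat h_t\in\mathbb L^{p'}(\mu)$ for all $t$, and $\mu_t(\hat F_t)=0$ for $t\ge2$.*

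**Remark 3.4.**

- For $d=1$ and $N=2$ we have $V(F,h)=(F_1-h_1,F_2+h_1)$, so (3.3) is the formula of [14]. In case (a) we do not assert that $\hat F$ and $\hat h$ are separately integrable.
- For $d\ge2$, the marginal constraint only requires $\mu_t\,\mathbb E^\mu[T_t\mid X_t]$ to be divergence-free. The worst-case model may therefore move the first price as well.
- Section 4.2 shows that (i) alone is insufficient for $(d,N)=(2,2)$ and for $(d,N)=(1,3)$. We do not claim that (ii) and (iii) are necessary.

### 3.2 Optimal Stopping

Let $g(\nu):=\inf_\tau\mathbb E^\nu[\ell_\tau]$, where $\tau$ ranges over the stopping times with values in $\{1,\dots,N\}$.

**Proposition 3.5.** *Suppose that each $\ell_t$ is a $C^1$ function of $x_{1:t}$ with $|\nabla\ell_t|\le C(1+|x|^{p-1})$, and that the optimal stopping time $\hat\tau$ under $\mu$ is unique. Under Assumption A, Theorem 3.3 holds with $(\partial^{\rm ad}g)_t=\mathbb E^\mu[\partial_{x_t}\ell_{\hat\tau}\mid\mathcal F_t]$.*

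## 4 Illustrations

### 4.1 Bachelier, Black–Scholes and Lévy Models

Let $L$ be a $d$-dimensional Lévy process with a deterministic starting point, and let $0<s_1<\dots<s_N$. Take $X_t=L_{s_t}$, or $X_t=e^{L_{s_t}}$ componentwise, and assume that $X$ is a martingale with finite $p$-th moments.

Condition (ii) always holds, by the argument of Dembo, Kagan & Shepp [9]. Choose integers $j<n$ with $s_{t-1}\le js_t/n$. The variable $\phi(X_t)$ is a symmetric function of $n$ i.i.d. increments, so its Efron–Stein decomposition has variance of the form $\sum_{i\ge1}\binom ni\sigma_i^2$. Its conditional expectation given the first $j$ increments has variance

$$
\sum_{i\ge1}\binom ji\sigma_i^2\le\frac jn\sum_{i\ge1}\binom ni\sigma_i^2 .
$$

The Markov property and Jensen's inequality then give (ii).

For $d=1$, case (b) thus applies whenever the increments have densities. For any $d$, suppose that $L$ has a nondegenerate Brownian part. The increments then have bounded, continuous, positive densities. By Proposition A.1, case (c) applies to $X=L$. It also applies to $X=e^L$ if the coordinates of $X$ have finite moments of order $-p'$. This includes the multi-asset Bachelier, Black–Scholes and Merton models.

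### 4.2 Three Counterexamples

In each example, $g(\nu)=\nu(\phi)$ with $\phi\in C_c^\infty$. The right-hand side of (3.3) is positive, whereas

$$
\liminf_{r\downarrow0}\frac{\underline G(r)-g(\mu)}r=0 .
$$

The estimates below concern a bicausal coupling of $\mu$ with $\nu\in\Pi^{\rm M}$ such that $\|\Delta\|_p\le2r\le1$. By (2.1), $\Delta$ is a martingale in the joint filtration.

**Example 4.1 (marginal densities do not suffice: $d=1$, $N=2$, $p>2$).** Let $A=\pm1$ with equal probabilities. Given $A$, let $B=2A$ with probability $3/4$, and $B=-2A$ otherwise. Let $U$ be an independent uniform variable on $[0,1]$, and set $X=(U+A,U+B)$.

Put $T_2=1$ if $B=2A$, and $T_2=-3$ otherwise. Then $T=(0,T_2)\in\mathcal K$. Take $\phi=T_2x_2$ near each of the four segments that support $\mu$. Then $\partial^{\rm ad}g=T$ and $\langle\partial^{\rm ad}g,T\rangle>0$.

Write $X'=(U_1'+A',U_2'+B')$ with $A'=\pm1$, $B'=\pm2$ and $U_1',U_2'$ uniform. Outside an event of probability $O(r^p)$, we have $(A',B')=(A,B)$, and hence $\Delta_2-\Delta_1=U_2'-U_1'$. Moreover,

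$$
\mathbb E(U_2'-U_1')^2=-2\,\mathbb E[U_1'(U_2'-U_1')]\qquad\text{and}\qquad\mathbb E[U_1'(\Delta_2-\Delta_1)]=0 .
$$

All these variables are bounded, so $\mathbb E(\Delta_2-\Delta_1)^2=O(r^p)$. Since $\mathbb E[T_2\Delta_1]=0$, we get $g(\nu)-g(\mu)=O(r^{p/2}+r^2)=o(r)$.

**Example 4.2 (two assets, two dates).** Let $X_1=\pm e_1$ with equal probabilities, and let $X_2$ be uniform on $X_1+[-1,1]^2$. Condition (i) holds. Under any $\nu\in\Pi^{\rm M}$, the first coordinates satisfy $\mathbb E[X_1^1X_2^1]=1=\mathbb E|X_2^1|$, so $X_1^1=\operatorname{sgn}X_2^1$. Thus $\Pi^{\rm M}=\{\mu\}$ and $\underline G$ is constant.

Choose $\psi\in C_c^\infty((-2,2)\times(-1,1))$, odd in its second variable, with $\int s\,\psi(0,s)\,ds>0$. Set $T_1=0$ and $T_2=(\partial_2\psi,-\partial_1\psi)(X_2)$. This field is divergence-free and has mean zero on each square, so $T\in\mathcal K$. If $\phi(x)=x_1^1\,(x_2^2)^2$ near the support of $\mu$, then

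$$
\langle\partial^{\rm ad}g,T\rangle=\frac12\int s\,\psi(0,s)\,ds>0.
$$

**Example 4.3 (one asset, three dates).** The construction is inspired by the example of Simons [18] on sums of three random variables. Let $I_k=[\varepsilon_k,2\varepsilon_k]$, where $\varepsilon_0=1/2$ and the numbers $\varepsilon_{k+1}\le\varepsilon_k/4$ are chosen below.

Give the triple $(0,0,0)$ probability $1/4$ and sign $+1$. For $k\ge0$, give each of the three permutations of $(k+1,k,k)$ probability $2^{-k-3}$ and sign $(-1)^{k+1}$. The signed probabilities have zero marginals. Let $\mu^0$ be the law obtained by drawing a triple $(i,j,l)$ and then a uniform point of $I_i\times I_j\times I_l$.

We turn $\mu^0$ into a martingale law $\mu$ satisfying (i). Start from $X_1\sim\mu^0_1$. At dates $t=2,3$, if $X_{t-1}\in[0,1]$, follow the kernel of $\mu^0$ with probability $1/2$. In all other cases, draw $X_t$ uniformly from $J$ or from $-J$, with the probabilities that make $X$ a martingale.

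Here $J=[3,4]$ at date 2. At date 3, $J=[5+2n,6+2n]$, where $n\ge0$ numbers the pair of intervals containing $X_1$ and $X_2$. Numbering the possible pairs in increasing order of their first index gives $\mu$ moments of all orders.

On $[0,1]^3$ we have $\mu=\mu^0/4$. Let $T_3$ be the sign of the triple on this cube, and zero elsewhere. Then $\mathbb E^\mu[T_3\mid X_t]=0$ for all $t$, so $T_t:=\mathbb E^\mu[T_3\mid\mathcal F_t]$ defines an element of $\mathcal K$. Take $\phi$ supported in $(1/3,2)^3$ and equal to $x_3$ near $I_0^3$. Then $\langle\partial^{\rm ad}g,T\rangle=1/16$.

Given $\varepsilon_0,\dots,\varepsilon_k$, choose bounded Lipschitz functions $F_1,F_2,F_3$ such that:

- $F_t=-(-2)^l/3$ on $I_l$ for $l\le k$, and $F_t=-(-2)^{k+1}/3$ on $[0,\varepsilon_k/2]$;
- $F_2=0$ on $\pm[3,4]$;
- on $\pm[5+2n,6+2n]$, $F_3$ is minus the value of $F_1(x_1)+F_2(x_2)$ on the $n$-th pair.

These functions do not depend on the later $\varepsilon_l$. The variable $\zeta:=\mathbf 1_{I_0^3}(X)+\sum_tF_t(X_t)$ vanishes unless $X_3\in[0,2\varepsilon_{k+1}]$.

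A primitive of $F_t$ has the same mean at $X_t$ and at $X_t'$. Taylor's formula and the martingale property of $\Delta$ therefore give

$$
g(\nu)-g(\mu)=\mathbb E[\zeta\Delta_3]+O(r^{p\wedge2}).
$$

On $\{\zeta\neq0\}$, either $|\Delta_3|\le2\varepsilon_{k+1}$ or $|\Delta_3|\ge\varepsilon_k/2$, because $X_3'\sim X_3$. Hence

$$
\underline G(r)-g(\mu)\le C_k(\varepsilon_{k+1}+r^{p\wedge2}),
$$

where $C_k$ depends only on $\varepsilon_0,\dots,\varepsilon_k$. Choose first $r_k\le2^{-k-1}$, and then $\varepsilon_{k+1}$, so that this bound at $r=r_k$ is at most $2^{-k}r_k$.

## 5 Proofs

### 5.1 A Sufficient Condition

**Lemma 5.1.** *For $\mathfrak h\in\mathfrak H$, the map $\nu\mapsto\nu(\mathfrak h)$ has adapted gradient $\partial^{\rm ad}\mathfrak h$. Next suppose, as in* [14]*, that*

$$
g(\nu)-g(\mu)=\int_0^1\!\!\int\delta_mg(\mu+\lambda(\nu-\mu),x)\,(\nu-\mu)(dx)\,d\lambda,
$$

*where $\partial_x\delta_mg$ is jointly continuous and bounded by $C(1+|x|^{p-1})$, locally uniformly in the measure, for the topology of $\mathbb W^{\rm ad}_p$. Then $g$ has adapted gradient $\big(\mathbb E^\mu[\partial_{x_t}\delta_mg(\mu,X)\mid\mathcal F_t]\big)_t$.*

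**Proof.** Consider bicausal couplings with $\|\Delta\|_p\to0$, and set $\mu^\lambda:=\mu+\lambda(\nu-\mu)$. Mixing with the diagonal coupling gives a causal coupling of $\mu$ and $\mu^\lambda$ of cost at most $\|\Delta\|_p$. By Pammer [12, Theorem 11], if the causal transport cost from $\mu$ to a sequence of laws tends to zero, then that sequence converges to $\mu$ in $\mathbb W_p^{\rm ad}$. So $\mu^\lambda\to\mu$ uniformly in $\lambda$. Now

$$
g(\nu)-g(\mu)=\int_0^1\!\!\int_0^1\mathbb E\big[\partial_x\delta_mg(\mu^\lambda,X+s\Delta)\cdot\Delta\big]\,ds\,d\lambda .
$$

The first factor tends to $\partial_x\delta_mg(\mu,X)$ in probability. Its $p'$-th power is bounded by $C(1+|X|^p+|\Delta|^p)$, so the convergence holds in $\mathbb L^{p'}$. We conclude by (2.1).

This also treats the static part of $\mathfrak h$. For the dynamic part, (2.1) gives

$$
\mathbb E[h_t(X'_{1:t})\cdot(X'_{t+1}-X'_t)]=\mathbb E[h_t(X'_{1:t})\cdot(\Delta_{t+1}-\Delta_t)],
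$$

and $h_t(X'_{1:t})-h_t(X_{1:t})\to0$ in $\mathbb L^{p'}$. ∎

Call $T\in\mathbb L^p_{\rm ad}$ *attainable* if $D_r(T)\to0$ as $r\downarrow0$. Each $D_r$ is 1-Lipschitz, so the attainable processes form a closed set.

**Lemma 5.2.** *If every $T\in\mathcal K$ is attainable, then (3.2) holds, and so does (3.3) under Assumption 3.1.*

**Proof.** The Lipschitz property bounds $\limsup D_r(\Theta)$ by the right-hand side of (3.2). Conversely, $D_r(\Theta)\le\|\Theta\|_p$, so nearly optimal couplings satisfy $\|\Delta\|_p=O(r)$. Since $\nu(\mathfrak h)=0$ on $\Pi^{\rm M}$, Lemma 5.1 gives $\mathbb E[\partial^{\rm ad}\mathfrak h\cdot\Delta]=o(r)$. Thus

$$
\langle V,\Theta\rangle\le\|V\|_{p'}\liminf_{r\downarrow0} D_r(\Theta)\qquad\text{for all }V\in\mathcal V.
$$

The Hahn–Banach theorem yields (3.2). It also yields the last equality in (3.3).

We have $\underline G\le\overline G$, and both equal $g(\mu)$ at $0$. For fixed $\mathfrak h$, Lemma 5.1 and Hölder's inequality give

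$$
\overline G(r)\le g(\mu)+r\|\partial^{\rm ad}g+\partial^{\rm ad}\mathfrak h\|_{p'}+o(r).
$$

Now let $T\in\mathcal K$ with $\|T\|_p<1$. There are couplings with elements of $\Pi^{\rm M}$ such that $\|\Delta-rT\|_p=o(r)$. Their cost is at most $r$ for small $r$, so

$$
\underline G(r)\ge g(\mu)+r\langle\partial^{\rm ad}g,T\rangle+o(r).
$$

Optimizing over $\mathfrak h$ and $T$ proves (3.3). ∎

### 5.2 Construction of Calibrated Martingales

A *step* is a pair $(\xi,Y)$ with law $m(dx)\,k(x,y)\,dy$, where $\xi$ takes values in a Euclidean space and $Y$ in $S$. It is *irreducible* if $\mathbf 1_A(\xi)=\mathbf 1_B(Y)$ a.s. forces $m(A)\in\{0,1\}$. Under (i)–(ii), every step $(X_{1:t-1},X_t)$ is irreducible.

A *weight* is a Borel function with values in $(0,1]$. Given a weight $w(x,y)$, a ball $B\subset S$ with rational center and radius, and an integer $n\ge1$, set

$$
R(x):=\{y\in B:\ k(x,y)\wedge w(x,y)\ge1/n\},\qquad A(B,n):=\{x:\ {\rm Leb}(R(x))\ge\tfrac34{\rm Leb}(B)\}. \tag{5.1}
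$$

The sets $A(B,n)$ of positive $m$-measure are called *cells*.

The next five lemmas concern a single step. Their proofs are deferred to Sections 5.3 and 5.4. Probability spaces are enlarged whenever needed.

**Lemma 5.3.** *Let $(\xi,Y)$ be a step.*

1. *There is a countable partition, up to null sets, into events $\{\xi\in C_l\}$, each a.s. equal to an event $\{Y\in B_l\}$, such that the step is irreducible conditionally on each of them.*
2. *If the step is irreducible, then for any weight the cells cover $m$-almost every point. They can be listed, with repetitions, as a sequence $(A_j)_{j\ge1}$ with $m(A_j\cap A_{j+1})>0$.*
3. *If the step is irreducible and $H_n(\xi)+F_n(Y)$ converges a.s. in $S$, then $H_n(\xi)-c_n$ and $F_n(Y)+c_n$ converge a.s. for suitable constants $c_n$.*

**Lemma 5.4.** *Let $(\xi,Y)$ be a step. Let $T=T(\xi,Y)$ be bounded, vanish outside $\{(\xi,Y)\in\Gamma\}$ for a Borel set $\Gamma$, and satisfy $\mathbb E[\nabla f(Y)\cdot T]=0$ for all $f\in C_b^1$. Then there are variables $Y^r\sim Y$, with absolutely continuous conditional laws given $\xi$, such that*

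$$
|Y^r-Y|\le Cr\,\mathbf 1_\Gamma(\xi,Y)\qquad\text{and}\qquad\|Y^r-Y-rT\|_p=o(r).
$$

**Lemma 5.5.** *For every irreducible step and every weight $w(x,y)$, there is a weight $\underline w(x)$, bounded away from zero on each cell, with the following property.*

*Let $Z$ be a random vector such that $\xi$ is a function of $Z$ and $Y$ has density $k(\xi,\cdot)$ given $Z$. Let $b=b(Z)$ be $S$-valued, with $\mathbb E[b]=0$ and $|b|\le\underline w(\xi)$. Then there is $Y'\sim Y$, with absolutely continuous conditional law given $Z$, such that*

$$
\mathbb E[Y'-Y\mid Z]=b\qquad\text{and}\qquad\Big\|\frac{Y'-Y}{w(\xi,Y)}\Big\|_\alpha\le\Big\|\frac b{\underline w(\xi)}\Big\|_\alpha\quad\text{for }\alpha\in\{p,\infty\}.
$$

**Lemma 5.6.** *Let $(Z,Y,Y')$ be a random vector such that the law of $Y'$ given $Z$ is absolutely continuous, and let $\eta$ be a positive Borel function. Then there is $Y''$ such that $(Z,Y'')\sim(Z,Y')$, $|Y''-Y'|\le\eta(Z,Y)$, and $Y$ is a.s. a Borel function of $(Z,Y'')$.*

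**Lemma 5.7.** *Assume* (ii) *and let $t\ge2$. Let $F$ be Borel and $H$ be $\mathcal F_{t-1}$-measurable, both $S$-valued, with $F(X_t)+H\in\mathbb L^{p'}(\mu)$. Then $F\in\mathbb L^{p'}(\mu_t)$ and*

$$
\|F-\mu_t(F)\|_{p'}\le C\|F(X_t)+H\|_{p'} .
$$

In Lemmas 5.8 and 5.9 we suppose that Assumption A holds and that all steps $(X_{1:t-1},X_t)$, $t\ge2$, are irreducible. Define weights $w_t(x_{1:t})$ backwards by $w_N:=1$ and $w_{t-1}:=\underline{w_t}$, using Lemma 5.5. Set

$$
\Gamma_t^n:=\{x_{1:t}:\ w_s(x_{1:s})\ge1/n\text{ for all }s\le t\}.
$$

The sets $\Gamma_N^n$ increase to $\mathbb X$. Let $\mathcal K_0$ be the vector space of those $T\in\mathcal K$ for which $T_N$ is bounded and vanishes outside some $\Gamma_N^n$.

**Lemma 5.8.** *Every $T\in\mathcal K_0$ is attainable. If $d=1$, the couplings can be chosen with $X_1'=X_1$.*

**Proof.** Fix $n$ such that $T_N$ vanishes outside $\Gamma_N^n$. Then $T_t=\mathbb E^\mu[T_N\mid\mathcal F_t]$ is bounded and vanishes outside $\Gamma_t^n$.

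By induction on $t$, we construct for small $r$ a bicausal coupling $(X_{1:t},X'_{1:t})$ with three properties:

- $X'_{1:t}$ is a martingale with marginals $\mu_1,\dots,\mu_t$;
- $X_{1:t}$ is a Borel function of $X'_{1:t}$;
- with the weights evaluated along $X$, as $r\downarrow0$,

$$
\|\Delta_t/w_t\|_\infty\to0\qquad\text{and}\qquad\|(\Delta_t-rT_t)/w_t\|_p=o(r). \tag{5.2}
$$

For $t=1$ and $d=1$, take $X_1'=X_1$. For $t=1$ and $d\ge2$, $\mu_1$ has a density. Apply Lemma 5.4 with constant $\xi$ and $\Gamma=\Gamma_1^n$, and then Lemma 5.6 with $\eta=r^2w_1$.

Suppose that the construction is done up to $t-1$. Put $Z:=X'_{1:t-1}$ and $\xi:=X_{1:t-1}$, which is a function of $Z$. Given $Z$, let $Y$ have density $k_t(\xi,\cdot)$.

**Step 1: the first-order move.** Apply Lemma 5.4 to $T_t$ and $\Gamma_t^n$, taking $(Y,Y^r)$ conditionally independent of $Z$ given $\xi$. The drift $u_r:=\mathbb E[Y^r-Y\mid Z]$ has mean zero and satisfies

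$$
|u_r|\le Cr\,\mathbf 1_{\Gamma_{t-1}^n}(\xi),\qquad\|u_r-rT_{t-1}\|_p=o(r).
$$

The error $e_r:=\Delta_{t-1}-u_r$ is a function of $Z$ with mean zero. Since $w_{t-1}\ge1/n$ on $\Gamma^n_{t-1}$, the induction hypothesis gives

$$
\kappa_r:=\|e_r/w_{t-1}\|_\infty+r^{-1}\|e_r/w_{t-1}\|_p\longrightarrow0.
$$

**Step 2: the correction.** Set $\varepsilon_r:=\sqrt{\kappa_r}+r$ and $b_r:=u_r+e_r/\varepsilon_r$. Then

$$
\mathbb E[b_r]=0,\qquad\|b_r/w_{t-1}\|_\infty\to0,\qquad\|b_r/w_{t-1}\|_p=O(r).
$$

For small $r$, Lemma 5.5 provides $Y^\flat\sim Y$ with drift $b_r$. Using an independent coin, let $Y'=Y^\flat$ with probability $\varepsilon_r$, and $Y'=Y^r$ otherwise. Then $Y'\sim\mu_t$, its law given $Z$ is absolutely continuous, and

$$
\mathbb E[Y'\mid Z]=X_{t-1}+(1-\varepsilon_r)u_r+\varepsilon_rb_r=X_{t-1}+\Delta_{t-1}=X'_{t-1}.
$$

The estimates of Lemmas 5.4 and 5.5 give $\|(Y'-Y)/w_t\|_\infty\to0$ and

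$$
\|(Y'-Y-rT_t)/w_t\|_p^p\le o(r^p)+\varepsilon_r\,O(r^p)=o(r^p).
$$

**Step 3: bicausality.** Apply Lemma 5.6 with $\eta=r^2w_t(\xi,Y)$, and set $(X_t,X_t'):=(Y,Y'')$. Since $(Z,Y'')\sim(Z,Y')$, the marginal and the martingale property are preserved. The estimates (5.2) hold, and $X_{1:t}$ is a function of $X'_{1:t}$.

The joint past generates $\sigma(Z)$. Given $Z$, the variable $X_t$ has density $k_t(X_{1:t-1},\cdot)$, and $X_t'$ follows its own transition kernel by definition. So the extended coupling is bicausal. ∎

**Lemma 5.9.** *Let $V\in\mathbb L^{p'}_{\rm ad}$ annihilate $\mathcal K_0$. Then $\sum_tV_t=\sum_tF_t(X_t)$ for Borel maps $F_t$, with $F_t\in\mathcal G_t$ in cases* (b) *and* (c)*. Moreover, $V$ annihilates $\mathcal K$. Consequently, $\mathcal K_0$ is dense in $\mathcal K$.*

**Proof.** Set $\zeta:=\sum_tV_t$, so that $\langle V,T\rangle=\mathbb E^\mu[\zeta\cdot T_N]$ for every martingale $T\in\mathbb L^p_{\rm ad}$. Let $\mathcal S$ be the space of sums $\sum_t\nabla f_t(X_t)$ with $f_t\in C_b^1$.

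A bounded variable that vanishes outside $\Gamma_N^n$ and is orthogonal to $\mathcal S$ is the terminal value of an element of $\mathcal K_0$. It is therefore orthogonal to $\zeta$. By the Hahn–Banach theorem in $\mathbb L^1(\mu|_{\Gamma_N^n})$, there is $\zeta_n\in\mathcal S$ with

$$
\mathbb E^\mu\big[|\zeta_n-\zeta|\,\mathbf 1_{\Gamma_N^n}\big]\le2^{-n}. \tag{5.3}
$$

In particular $\zeta_n\to\zeta$ a.s. Apply Lemma 5.3(3) successively at dates $N,N-1,\dots,2$. We obtain $\zeta_n=\sum_tF_{t,n}(X_t)$, where each $F_{t,n}$ is the gradient of a $C^1$ function and converges $\mu_t$-a.e. to some $F_t$. Thus $\zeta=\sum_tF_t(X_t)$.

*Case* (a). Let $\chi_M$ be the truncation to $[-M,M]$. It is odd and 1-Lipschitz, so

$$
|\chi_M(F_1(X_1))+\chi_M(F_2(X_2))|\le|\zeta| .
$$

These sums converge to $\zeta$ in $\mathbb L^{p'}$, and they are orthogonal to $T_2$ for every $T\in\mathcal K$. So $V$ annihilates $\mathcal K$.

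*Case* (b). Lemma 5.7, applied successively at dates $N,\dots,2$, shows that $F_t\in\mathbb L^{p'}(\mu_t)$ for all $t$. Since $\mathcal G_t=\mathbb L^{p'}(\mu_t)$, $V$ annihilates $\mathcal K$.

*Case* (c). As in case (b), $F_t\in\mathbb L^{p'}(\mu_t)$. It remains to show that $F_t\in\mathcal G_t$.

Fix $x\in O$. We claim that each $w_t$ is bounded away from zero near $x_{1:t}$. This is clear for $t=N$. If it holds for some $t\ge2$, then $k_t\wedge w_t\ge1/n$ on $U\times B$, for some $n$, some rational ball $B$ and some neighborhood $U$ of $x_{1:t-1}$. So $U\subset A(B,n)$. This set is a cell, because $\mu$ has a positive density on $O$. Lemma 5.5 then gives the claim for $t-1$.

Hence $x$ has a bounded neighborhood $B_1\times\dots\times B_N$ that lies in some $\Gamma_N^n$ and on which the density of $\mu$ is bounded below. By (5.3), $(\zeta_n)$ converges in $\mathbb L^1({\rm Leb})$ on this product.

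Averaging over all variables but $x_t$ shows that $F_{t,n}+c_n$ converges in $\mathbb L^1(B_t)$ for some constants $c_n$. Since $F_{t,n}\to F_t$ Lebesgue-a.e. on $B_t$, the constants converge. Therefore $F_{t,n}\to F_t$ in $\mathbb L^1_{\rm loc}(\Omega_t)$.

By the Poincaré inequality along chains of balls, such a limit of gradients is the gradient of a function in $W^{1,1}_{\rm loc}(\Omega_t)$. Now (3.1) gives $F_t\in\mathcal G_t$, so $V$ annihilates $\mathcal K$.

In all cases, the density of $\mathcal K_0$ follows from the Hahn–Banach theorem. ∎

**Proof of Proposition 3.2 and Theorem 3.3.** If all steps are irreducible, every $T\in\mathcal K$ is attainable, by Lemmas 5.8 and 5.9 and closedness. This covers cases (b) and (c). For $d=1$, the same argument works when $D_r$ is restricted to couplings with $X_1'=X_1$.

In case (a), let $(C_l)$ be given by Lemma 5.3(1), and let $T\in\mathcal K$. Each $\mu^l:=\mu(\cdot\mid X_1\in C_l)$ is a martingale law with an irreducible step. The conditioning event is determined by $X_1$ and also by $X_2$. Hence the identities $\mathbb E[T_2\mid X_1]=\mathbb E[T_2\mid X_2]=0$ persist under $\mu^l$, and $T$ is attainable for $\mu^l$ by couplings with $X_1'=X_1$.

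Use these couplings for $l\le L$, and the diagonal coupling for $l>L$. The mixture couples $\mu$ with an element of $\Pi^{\rm M}$. It is bicausal because $N=2$ and $X_1'=X_1$. Thus $T\,\mathbf 1_{C_1\cup\dots\cup C_L}(X_1)$ is attainable, and so is its limit $T$.

Lemma 5.2 now gives (3.2) and (3.3). The space $\mathbb L^{p'}_{\rm ad}$ is reflexive and strictly convex, so $\hat V$ exists and is unique. Condition (3.4) is the first-order condition of this convex problem.

We have $\sum_t\hat V_t=\sum_t\hat F_t(X_t)$ for some Borel maps $\hat F_t$. In cases (b) and (c), this is Lemma 5.9. In case (a), $\hat V_1+\hat V_2$ is an a.s. limit of elements of $\mathcal S$; we apply Lemma 5.3(3) under each $\mu^l$, and paste the limits along the sets $C_l$ and $B_l$. Setting

$$
\hat h_t:=\sum_{s\le t}\big(\hat F_s(X_s)-\hat V_s\big)
$$

gives $\hat V=V(\hat F,\hat h)$, and this is the only possible $\hat h$ for a given $\hat F$.

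In cases (b) and (c), the means of $\hat F_2,\dots,\hat F_N$ can be moved into $\hat F_1$. Uniqueness follows by applying Lemma 5.7 to the difference of two decompositions, at dates $N,\dots,2$. ∎

### 5.3 Moving Mass at a Fixed Marginal

**Proof of Lemma 5.4.** We set $Y^r=Y$ outside $\Gamma$ and condition on $\Gamma$, so we may assume that $\Gamma$ is the whole space. Let $q$ be the density of $Y$. Set $M:=\|T\|_\infty$, $v(Y):=\mathbb E[T\mid Y]$ and $W:=T-v(Y)$.

**Step 1: closed polygons.** We first realize the centered part $W$. This can be impossible for singular marginals; see Aussedat [2].

Consider the uniform laws on tuples $(s_1,\dots,s_n)$ of rational vectors with $\sum_is_i=0$ and $|s_i|\le2M+1$. This countable family approximates, in the 1-Wasserstein distance, every centered law on the ball of radius $2M$.

Fix $\varepsilon>0$. Partition $S$ into Borel sets $E_j$, on each of which $\mathcal L(W\mid Y=y)$ is within $\varepsilon$ of one member of the family. By measurable selection of couplings, there is an index $I$, conditionally uniform given $Y$, with $\mathbb E|W-s_I|\le\varepsilon$. Here the tuple is the one attached to the set $E_j$ containing $Y$.

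Fix $j$, and put

$$
q_j:=q\mathbf 1_{E_j},\qquad z_i:=s_1+\dots+s_{i-1},\qquad a_r(y):=\min_iq_j(y+rz_i).
$$

On $\{Y\in E_j,\ I=i\}$, jump from $Y$ to $Y+rs_i$ with probability $a_r(Y-rz_i)/q_j(Y)\le1$, and stay at $Y$ otherwise. The departing and arriving masses have densities

$$
\frac1n\sum_{i=1}^na_r(y-rz_i)\qquad\text{and}\qquad\frac1n\sum_{i=1}^na_r(y-rz_{i+1}).
$$

They are equal, since $z_{n+1}=z_1=0$. So the resulting variable $\tilde Y^r$ has the law of $Y$.

By continuity of translations in $\mathbb L^1$, $\int a_r\to\int q_j$. Summing over $j$, the probability of a jump tends to one. Letting $\varepsilon$ tend to zero slowly with $r$, we obtain

$$
|\tilde Y^r-Y|\le(2M+1)r,\qquad\mathbb E|\tilde Y^r-Y-rW|=o(r).
$$

**Step 2: a stationary flow.** The field $v$ is bounded and $\operatorname{div}(qv)=0$. The superposition principle [1, Theorem 8.2.1] gives a random absolutely continuous curve $(\gamma_s)_{s\in[0,1]}$ such that $\dot\gamma_s=v(\gamma_s)$ for a.e. $s$, and $\gamma_s$ has density $q$ for every $s$.

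Realize this curve with $\gamma_0=\tilde Y^r$, conditionally independently of the other variables, and set $Y^r:=\gamma_r$. For $s\le r$ we have $\gamma_s\sim Y$ and $|\gamma_s-Y|\le(3M+1)r$. If $\tilde v\in C_c$ has modulus of continuity $\omega$, it follows that

$$
\mathbb E|v(\gamma_s)-v(Y)|\le2\,\mathbb E|v(Y)-\tilde v(Y)|+\omega((3M+1)r).
$$

The first term can be made arbitrarily small, so $\mathbb E|Y^r-\tilde Y^r-rv(Y)|=o(r)$. Thus $(Y^r-Y)/r\to T$ in $\mathbb L^1$, and in $\mathbb L^p$ by boundedness.

Finally, $\tilde Y^r-Y$ takes countably many values, so $\mathcal L(\tilde Y^r\mid\xi)$ has a Lebesgue density. It gives no mass to $\{q=0\}$, so it is absolutely continuous with respect to $q\,dy$. The kernel from $\gamma_0$ to $\gamma_r$ preserves $q\,dy$, and hence preserves this property. ∎

**Proof of Lemma 5.5.**

**Step 1: exchanges within one cell.** Let $A=A(B,n)$ be a cell, with $R(x)$ as in (5.1). Let $\beta=\beta(Z)$ have mean zero and vanish outside $\{\xi\in A\}$. We show that there is $C_A\ge1$, depending only on $B$ and $n$, with the following property. If $C_A\|\beta\|_\infty\le1$, then some $Y'\sim Y$, with absolutely continuous law given $Z$, satisfies

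$$
\mathbb E[Y'-Y\mid Z]=\beta,\qquad\|(Y'-Y)/w\|_\alpha\le C_A\|\beta\|_\alpha\quad\text{for }\alpha\in\{p,\infty\}. \tag{5.4}
$$

Set $\theta:={\rm Leb}(B)/(4n)$, and let $P_A$ be the law of $Z$ given $\xi\in A$. For values $z,z'$ of $Z$, with corresponding values $x,x'\in A$ of $\xi$, put

$$
\delta(z,z'):=\frac{\beta(z)-\beta(z')}\theta,\qquad E(z,z'):=R(x)\cap\big(R(x')-\delta(z,z')\big).
$$

If $C_A$ is large enough, then ${\rm Leb}(B\cup(B-\delta))\le\frac54{\rm Leb}(B)$. Hence ${\rm Leb}(E(z,z'))\ge\frac14{\rm Leb}(B)$. Note also that

$$
E(z,z')+\delta(z,z')=E(z',z). \tag{5.5}
$$

Draw $Z'\sim P_A$ independently of $(Z,Y)$. On $\{\xi\in A\}$, set $Y':=Y+\delta(Z,Z')$ with probability

$$
\frac{\theta\,\mathbf 1_{E(Z,Z')}(Y)}{{\rm Leb}(E(Z,Z'))\,k(\xi,Y)}\le1 .
$$

In all other cases set $Y':=Y$.

Given $(Z,Z')$ with $\xi\in A$, a jump occurs with probability exactly $\theta$, and it starts from a uniform point of $E(Z,Z')$. By (5.5), it ends at a uniform point of $E(Z',Z)$. Since $P_A\otimes P_A$ is symmetric, the departing and arriving masses agree. Thus $Y'\sim Y$.

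On $\{\xi\in A\}$, the drift is $\beta(Z)-\mathbb E[\beta(Z')]=\beta(Z)$. Jumps start only where $w\ge1/n$, so $\|(Y'-Y)/w\|_\alpha\le(2n/\theta)\|\beta\|_\alpha$. Given $(Z,Z')$, the variable $Y'$ is one of two translates of $Y$, so its conditional law is absolutely continuous. This proves (5.4).

**Step 2: chaining the cells.** List the cells as in Lemma 5.3(2), and put

$$
A_j^\circ:=A_j\setminus\bigcup_{i<j}A_i,\qquad\rho_j:=\frac{\mathbf 1_{A_j\cap A_{j+1}}(\xi)}{m(A_j\cap A_{j+1})},\qquad b_j:=b\,\mathbf 1_{A_j^\circ}(\xi).
$$

Define

$$
\beta_{j,1}:=b_j-\mathbb E[b_j]\rho_j,\qquad\beta_{j,i}:=\mathbb E[b_j](\rho_i-\rho_{i-1})\quad\text{for }2\le i\le j .
$$

All these variables have mean zero. The variable $\beta_{j,1}$ is carried by $A_j$, and $\beta_{j,i}$ by $A_i$ for $i\ge2$. With $L_j:=1+2\max_{i\le j}\|\rho_i\|_\infty$, we have

$$
\sum_{i=1}^j\beta_{j,i}=b_j-\mathbb E[b_j]\rho_1,\qquad\|\beta_{j,i}\|_\alpha\le L_j\|b_j\|_\alpha .
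$$

Set $\lambda_j:=2^{-j}/j$. Choose a nonincreasing sequence $\omega_j\in(0,1]$ with $\omega_jL_j\max_{i\le j}C_{A_i}\le\lambda_j$. Let $\underline w:=\omega_j$ on $A_j^\circ$, and $\underline w:=1$ outside the cells. This weight does not depend on $Z$ or $b$, and $\underline w\ge\omega_j$ on $A_j$. Moreover,

$$
\Big(\max_{l\le j}C_{A_l}\Big)\,\|\beta_{j,i}/\lambda_j\|_\alpha\le\|b/\underline w\|_\alpha\le1 .
$$

Now draw an independent index $(j,i)$, $1\le i\le j$, with probability $\lambda_j$, and apply Step 1 to $\beta_{j,i}/\lambda_j$. The marginal, the absolute continuity and the required bounds pass to the mixture. Its drift is the absolutely convergent sum

$$
\sum_{j,i}\beta_{j,i}=b-\mathbb E[b]\rho_1=b. \qquad ∎
$$

Hiding information in a small perturbation is a known way to pass from causal to bicausal couplings; see Bartl & Wiesel [5], and Beiglböck & Lacker [6] for related approximations by maps. Lemma 5.6 must in addition keep the law unchanged and respect a variable tolerance. We use the extreme point argument of Lindenstrauss [11].

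**Proof of Lemma 5.6.** Let $L$ be the largest dyadic cube that contains $Y'$ and has diameter at most $\eta(Z,Y)$. Let $\lambda$ be the law of $(Z,Y')$. Consider the families $(\varphi_Q)$ in $\mathbb L^\infty(\lambda)$, indexed by the dyadic cubes, such that

$$
\varphi_Q\ge0,\quad\sum_Q\varphi_Q\le1,\quad\varphi_Q(z,y)=0\text{ for }y\notin Q,\quad\mathbb E[\varphi_Q(Z,Y')\mid Z]=\mathbb P(L=Q\mid Z).
$$

They form a convex set, compact for the product of the weak-star topologies. It contains the family $\mathbb P(L=Q\mid Z,Y')$, so it has an extreme point $(\varphi_Q)$. Taking expectations shows that $\sum_Q\varphi_Q=1$ a.e.

Suppose that $c:=\varphi_Q\wedge\varphi_{Q'}\ne0$ for two distinct cubes. The measure $c(z,y)\lambda(dy\mid z)$ is absolutely continuous. Let $u=c$ on one side of the median of its first coordinate, and $u=-c$ on the other side. Then $\mathbb E[u(Z,Y')\mid Z]=0$. Replacing $(\varphi_Q,\varphi_{Q'})$ by $(\varphi_Q\pm u,\varphi_{Q'}\mp u)$ contradicts extremality.

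So the $\varphi_Q$ are the indicators of a partition. In other words, there is a cube-valued Borel map $\Lambda$ with $Y'\in\Lambda(Z,Y')$ a.s. and $(Z,\Lambda(Z,Y'))\sim(Z,L)$.

Now take $(\hat Z,Y'')\sim\lambda$ and $\hat L:=\Lambda(\hat Z,Y'')$. Given $(\hat Z,\hat L)$, the variable $Y''$ has a density. The conditional distribution function of its first coordinate therefore yields a uniform variable $U$, which is a function of $(\hat Z,Y'')$ and is independent of $(\hat Z,\hat L)$.

Use $U$ to sample $(\hat Y,\hat Y')$ from the kernel $\mathcal L(Y,Y'\mid Z,L)$ evaluated at $(\hat Z,\hat L)$. Then $(\hat Z,\hat Y,\hat Y',\hat L)\sim(Z,Y,Y',L)$, and $\hat Y$ is a function of $(\hat Z,Y'')$. Both $\hat Y'$ and $Y''$ lie in $\hat L$, whose diameter is at most $\eta(\hat Z,\hat Y)$. The law of $(\hat Z,\hat Y,\hat Y',Y'')$ is the required extension. ∎

### 5.4 Sums of a Function of the Past and a Function of the Present

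Part 3 of Lemma 5.3 is a variant of a closedness result for sums due to Rüschendorf & Thomsen [13].

**Proof of Lemma 5.3.** Fix any weight. Say that $x$ and $x'$ *overlap* if $\int k(x,y)k(x',y)\,dy>0$. Two points of the same set $A(B,n)$ overlap.

Conversely, suppose that $x$ and $x'$ overlap. For some $n$, the four functions $k(x,\cdot)$, $k(x',\cdot)$, $w(x,\cdot)$ and $w(x',\cdot)$ are at least $1/n$ on a common set of positive measure. By Lebesgue's density theorem, $x,x'\in A(B,n)$ for some $B$.

Discard the countably many $m$-null sets $A(B,n)$. Two remaining points overlap if and only if they share a cell. Taking $x=x'$ shows that the cells cover almost every point.

Join two cells when their intersection has positive mass. For each connected component of this graph, let $C_l$ be the union of its cells. These sets are disjoint up to null sets, and almost no pair in $C_l\times C_l^c$ overlaps. Hence the functions

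$$
\int_{C_l}k(x,\cdot)\,m(dx)\qquad\text{and}\qquad\int_{C_l^c}k(x,\cdot)\,m(dx)
$$

have product zero a.e. If $B_l$ is the set where the first is positive, then $\{\xi\in C_l\}=\{Y\in B_l\}$ a.s.

Suppose that $A\subset C_l$ and $\mathbf 1_A(\xi)=\mathbf 1_B(Y)$ a.s. on $\{\xi\in C_l\}$. Then almost no pair in $A\times(C_l\setminus A)$ overlaps. So no cell meets both sets in positive mass, and by connectedness one of them is null. This proves part 1.

If the step is irreducible, the graph is connected. A walk through all its vertices gives part 2.

For part 3, note that for almost every $x$, the sequence $H_n(x)+F_n(y)$ converges for a.e. $y$ with $k(x,y)>0$. If two such points $x,x'$ overlap, then $H_n(x)-H_n(x')$ converges. Fix such a point $x_0\in A_1$. By part 2, $H_n(x)-H_n(x_0)$ converges for almost every $x$. Take $c_n:=H_n(x_0)$. ∎

**Proof of Lemma 5.7.** We argue coordinate by coordinate. Let $P:=\mathbb E^\mu[\cdot\mid\mathcal F_{t-1}]$ and $Q:=\mathbb E^\mu[\cdot\mid X_t]$. On functions of $X_t$, the operator $(QP)^n-\mathbb E^\mu$ has norm at most $\varrho^n$ in $\mathbb L^2$, and at most $2$ in $\mathbb L^1$ and $\mathbb L^\infty$. By the Riesz–Thorin theorem, its norm in $\mathbb L^{p'}$ is at most $1/2$ for some $n$.

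If $F$ and $H$ are bounded, then $F-QPF=Q(\mathrm{Id}-P)(F+H)$. Telescoping gives $\|F-(QP)^nF\|_{p'}\le2n\|F+H\|_{p'}$, and therefore

$$
\|F-\mu_t(F)\|_{p'}\le4n\|F+H\|_{p'} .
$$

In general, apply this to the truncations $\chi_M(F)$ and $\chi_M(H)$, whose sum is bounded in absolute value by $|F+H|$. Since $\chi_M(F)$ converges a.s. to a finite limit, the resulting bound forces the means $\mu_t(\chi_M(F))$ to stay bounded. Fatou's lemma gives $F\in\mathbb L^{p'}(\mu_t)$, and we let $M\to\infty$. ∎

### 5.5 Optimal Stopping

**Proof of Proposition 3.5.** It suffices to check Definition 2.1; the argument is in the spirit of [5]. Let $c_t$, $t<N$, be the continuation values under $\mu$. Uniqueness of $\hat\tau$ implies

$$
\gamma:=\min_{t\le\hat\tau\wedge(N-1)}|\ell_t-c_t|>0\quad\text{a.s.}
$$

Under a bicausal coupling, (2.1) and dynamic programming give, for every stopping time $\tau$ of the joint filtration,

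$$
\mathbb E[\ell_\tau(X)]-g(\mu)=\sum_{t<N}\mathbb E\big[\mathbf 1_{\tau=t}(\ell_t-c_t)^++\mathbf 1_{\tau>t}(c_t-\ell_t)^+\big]\ge\mathbb E[\gamma\mathbf 1_{\tau\ne\hat\tau}]. \tag{5.6}
$$

In the same way, $\mathbb E[\ell_\tau(X')]\ge g(\nu)$. As in Lemma 5.1, uniformly in $\tau$,

$$
\mathbb E[\ell_\tau(X')]=\mathbb E[\ell_\tau(X)]+\mathbb E[\nabla\ell_\tau(X)\cdot\Delta]+o(\|\Delta\|_p). \tag{5.7}
$$

Taking $\tau=\hat\tau$ gives

$$
g(\nu)\le g(\mu)+\mathbb E[\nabla\ell_{\hat\tau}(X)\cdot\Delta]+o(\|\Delta\|_p).
$$

Now let $\tau$ be optimal for $\nu$. The last bound, together with (5.6) and (5.7), shows that $\mathbb P(\tau\ne\hat\tau)\to0$. So $\nabla\ell_\tau(X)\to\nabla\ell_{\hat\tau}(X)$ in $\mathbb L^{p'}$. Since $\mathbb E[\ell_\tau(X)]\ge g(\mu)$, (5.7) gives the reverse inequality. We conclude by (2.1). ∎

## Appendix A. Discussion of Condition (3.1)

**Proposition A.1.** *Assume* (i) *and the first sentence of* (iii)*. Suppose that the density of $\mu_t$ is locally bounded on $\Omega_t$, and that either $\Omega_t=\mathbb R^d$ or*

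$$
\mu_t\big(\operatorname{dist}(\cdot,\Omega_t^c)<\varepsilon\big)=o(\varepsilon^{p'}).
$$

*Then (3.1) holds.*

**Proof.** Let $f$ be as in (3.1). Truncating $f$ approximates its gradient in $\mathbb L^{p'}(\mu_t)$, so we may assume that $f$ is bounded.

If $\Omega_t\ne\mathbb R^d$, take a cutoff $\psi_\varepsilon$ that vanishes within distance $\varepsilon/2$ of $\Omega_t^c$, equals one beyond distance $\varepsilon$, and is $2/\varepsilon$-Lipschitz. By assumption, $f\nabla\psi_\varepsilon\to0$ in $\mathbb L^{p'}(\mu_t)$, so $\nabla(f\psi_\varepsilon)\to\nabla f$. A further cutoff at radius $R$, with gradient $O(1/R)$, reduces the problem to $f$ with compact support in $\Omega_t$.

Near this support, the density of $\mu_t$ lies between two positive constants. So $f\in W^{1,p'}(\mathbb R^d)$, and the gradients of its mollifications converge to $\nabla f$ in $\mathbb L^{p'}(\mu_t)$. ∎
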